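# Filter Shapes for Deep Convolutional Cascades: Approximate Factorization of Every Image Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

A stack of small convolutional filters acts as one large filter. In one dimension every filter arises this way, because polynomials factor. In two dimensions almost no large filter does. We prove that this obstruction disappears once any error is allowed. Every $n\times n$ filter is, to relative error $\varepsilon$ in operator norm, a cascade of $O(n^2\varepsilon^{-3}\log^4(n/\varepsilon))$ real single-channel $3\times3$ filters. At fixed accuracy this number of weights is optimal up to logarithms, even against cascades whose shapes are customized in every layer. We also classify the symmetric convex shapes that approximate every filter. Among those not contained in a line, the five-point cross is the only failure, up to a change of lattice basis. In three or more dimensions every fixed shape fails, and some filters are approximated hardly better than by zero. Correlation kernels remain approximable by cubes, at nearly optimal depth, in every dimension.

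## 1 Introduction

Convolutional networks are built from small filters, on the premise that depth can substitute for filter size. Li et al. (2017) asked what shape these filters should have. Their design principle is that a convolution product $f_L*\cdots*f_1$ of sparse filters should be able to represent the correlation tensor of the data. They justified the choice of the first shape by a Gaussian complexity bound and left the multi-layer theory open.

Their principle raises a basic question. Which kernels can a cascade of a given shape represent, and how many layers does it need? In one dimension, the fundamental theorem of algebra factors every kernel into three-tap filters. For images, a cascade of $L$ filters of size $3\times3$ has $9L$ weights and $(2L+1)^2$ coefficients. Adding layers therefore adds constraints faster than parameters, and it is unclear whether depth helps even approximately.

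We show that it does. At fixed accuracy, a $3\times3$ cascade imitates any dense image filter using about as many weights as that filter has. The result is sharp in three respects:

- No customized shapes save more than logarithmic factors in the worst case.
- The 8-neighborhood cannot be replaced by the 4-neighborhood or by a smaller rectangle.
- In three dimensions, no fixed shape of any size works at any depth.

## 2 Cascade Analysis

### 2.1 Cascades and their symbols

A *kernel*, or *filter*, is a finitely supported real array on $\mathbb Z^p$. It has *shape* $S$ if it is supported in $S$, and *radius* $n$ if it is supported in $[-n,n]^p$. A *cube filter* has radius 1. A *cascade* of depth $L\ge1$ is a convolution product of $L$ filters. Thus there is one channel, and there are no skip connections, nonlinearities or cropping.

We identify a kernel with its symbol
$$K(\theta)=\sum_k K_k\,e^{ik\cdot\theta},\qquad \theta\in\mathbb T^p=(\mathbb R/2\pi\mathbb Z)^p,$$
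so that convolution becomes multiplication. We write $x_j=e^{i\theta_j}$, and $x,y$ for $x_1,x_2$.

The norm $\|K\|=\max|K(\theta)|$ is the operator norm of convolution on $\ell^2(\mathbb Z^p)$. It also bounds the operator norm on periodic images of every size, and the Frobenius norm of the array.

Put $G^*(\theta)=\overline{G(-\theta)}$, which conjugates the Fourier coefficients of $G$. The closure of the kernels is the real algebra
$$\mathcal A=\{G\in C(\mathbb T^p):G^*=G\}.$$
A shape is *universal* if its cascades are dense in $\mathcal A$. Throughout, $C$ denotes positive constants that depend only on $p$.

### 2.2 Theoretical justification of the square filter

**Theorem 1.** *Let $K$ be a kernel on $\mathbb Z^2$ of radius $n\ge2$ with $\|K\|\le1$, and let $0<\varepsilon\le\frac12$. There are real $3\times3$ filters $f_1,\dots,f_L$ with*
$$\|K-f_L*\cdots*f_1\|\le\varepsilon,\qquad L\le C\,n^2\varepsilon^{-3}\log^4(n/\varepsilon).$$

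There is no assumption of symmetry, invertibility or genericity. The cascade may have a much larger support than $K$, and the error bound covers all its coefficients.

Call $K$ a *correlation kernel* if its symbol is nonnegative. Every sum of autocorrelations of finite arrays is such a kernel.

**Theorem 2.** *For every $p\ge1$ and $n\ge2$ there is a correlation kernel $K$ on $\mathbb Z^p$, of radius $n$ and norm at most 1, with the following property. Every cascade within $\frac14$ of $K$ has at least $n^p/(C\log n)$ nonzero weights in total, whatever the shapes of its filters.*

Customized shapes can help on particular targets. Over all image filters of a given size, however, Theorems 1 and 2 show that the $3\times3$ square is optimal within a factor $O(\log^5n)$ at any fixed accuracy $\varepsilon\le\frac14$. Proofs not given in the main text are in the appendices.

## 3 Choosing the Shape of the Filters

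### 3.1 Construction methodology

The construction has two parts. The first treats symbols that have a logarithm. We split the logarithm into univariate polynomials in linear forms. The exponential of each piece is close to a univariate polynomial, which does factor.

**Proposition 1.** *Let $p\ge2$, $M\ge1$ and $0<\varepsilon\le\frac12$. Let $g\in\mathcal A$ be smooth, with all partial derivatives of order $p$ bounded by $M$. Then some cascade of at most $C(M/\varepsilon)\log^{p+1}(M/\varepsilon)$ cube filters equals $e^{g+r}$, where $\|r\|\le\varepsilon$.*

A general symbol has zeros around which its phase winds. These zeros survive small perturbations and prevent taking a logarithm. In the plane we can supply them in pairs, with one filter per pair, while controlling the second derivatives of what remains.

**Proposition 2.** *Under the hypotheses of Theorem 1, there are a $3\times3$ cascade $Q$ of depth at most $C(n/\varepsilon)^2$ and a smooth $g\in\mathcal A$ with*
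$$\|K-Qe^g\|\le C\varepsilon,\qquad \|\nabla^2g\|\le C(n/\varepsilon)^2\log(n/\varepsilon).$$

*Proof of Theorem 1.* Apply Proposition 1 to the function $g$ of Proposition 2. Since $\|Qe^g\|\le C$, the cascade $Qe^{g+r}$ is within $C\varepsilon$ of $K$. It has the stated depth. Replace $\varepsilon$ by $\varepsilon/C$. ∎

### 3.2 Which neighborhoods are universal

In its first layer, the lasso procedure of Li et al. (2017) keeps the offsets with the strongest correlation. If correlation decays along ellipses, these are the lattice points of a symmetric convex set. We classify all such shapes.

**Theorem 3.** *Let $S=B\cap\mathbb Z^2$, where $B=-B$ is bounded and convex, and suppose $S$ is not contained in a line. Then $S$ is universal if and only if $|S|\ge7$. Otherwise $S$ is the cross $\{0,\pm e_1,\pm e_2\}$ in some lattice basis. In that basis, the correlation kernel $|1+\frac12x^2y^2|^2$ is not a limit of its cascades.*

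The three smallest cases are:

```
  . # .        . # #        . . # . .
  # # #        # # #        # # # # #
  . # .        # # .        . . # . .
  cross       hexagon       long cross
 (fails)    (universal)    (universal)
```

The receptive field of a cross cascade eventually reaches every pixel, so its failure has another cause. One Fourier coefficient of the logarithm is nonpositive for every zero-free cross filter, and this coefficient adds over the layers. A similar argument excludes every shape with only two rows or two columns. Hence $3\times3$ is the smallest universal rectangle.

## 4 Problem Domains Beyond the Plane

### 4.1 Volumes and video

In three dimensions the stable zeros of a symbol form curves. Different layers can supply different points in the plane, but a single layer must supply an entire curve. A fixed shape cannot supply all curves.

**Theorem 4.** *Let $p\ge3$, let $S\subset\mathbb Z^p$ be finite, and let $\delta>0$. There is a kernel $K$ with $\|K\|\le1$ such that $\|K-P\|\ge1-\delta$ for every cascade $P$ whose filters are supported in translates of $S$.*

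### 4.2 Correlation tensors

Li et al. (2017) fit correlation tensors, and they measure error in the Frobenius norm. Restricting to correlation kernels removes the obstruction, and so does using that norm.

**Theorem 5.** *Let $p\ge2$, $n\ge2$ and $0<\varepsilon\le\frac12$. Every correlation kernel of radius $n$ and norm at most 1 is within $\varepsilon$, in operator norm, of a cascade of at most*
$$C\,n^p\varepsilon^{-p-1}\log^{p+1}(n/\varepsilon)$$
*cube filters. Moreover, every kernel is a limit of cube cascades in Frobenius norm.*

By Theorem 2, the exponent of $n$ is optimal.

## 5 Related Work

Replacing large filters by stacks of $3\times3$ filters was popularized by Simonyan & Zisserman (2015). Zhou (2020) based his universality theorem on exact filter factorization in one dimension. Kohn et al. (2022, Section 4.3) showed that nontrivial higher-dimensional cascades form a lower-dimensional subset of the kernels of their size. He et al. (2022) observed that Zhou's factorization does not extend to images. They obtained an exact decomposition of a radius-$n$ kernel using up to $(2n-1)^2$ channels. Theorem 1 uses one channel, at the cost of an arbitrarily small error.

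Approximate cascade design has a long history in signal processing (Abramatic & Faugeras, 1982; Mastorakis, 1996; Norell et al., 2011). These works give design procedures. We know of no earlier proof that $3\times3$ cascades are dense, even without a depth bound.

Several ingredients have classical sources.

- Factoring a univariate polynomial in a small filter goes back to the transformation of McClellan (1973).
- Ridge decompositions of polynomials appear in Logan & Shepp (1975). Our Lemma 1 discretizes an integral formula of Temlyakov type (see Aizenberg & Yuzhakov, 1983), with the square-root scaling familiar from curvelets (Candès & Donoho, 2004).
- The Fourier coefficients of a logarithm form the cepstrum (Oppenheim et al., 1968).
- Counting phase winding on grid cells, and then neutralizing it, is standard in phase unwrapping (Goldstein et al., 1988).
- Appendix E uses the tangent cone of a semigroup (Hilgert et al., 1989), and Appendix D uses the counting method of Warren (1968).

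## 6 Conclusion

The $3\times3$ square is universal for linear image filtering and nearly optimal in its number of weights. The five-point cross is not universal, and neither is any fixed shape in three dimensions.

These results concern representation. They do not bound the gains of intermediate layers or show that a training procedure finds the cascades. We do not claim that the dependence on $\varepsilon$ is optimal. It also remains open whether a bounded number of taps at unrestricted offsets suffices in three dimensions.

## References

J.-F. Abramatic and O. Faugeras. Sequential convolution techniques for image filtering. *IEEE Trans. Acoust. Speech Signal Process.*, 30, 1982.

L. Aizenberg and A. Yuzhakov. *Integral Representations and Residues in Multidimensional Complex Analysis.* AMS, 1983.

E. Candès and D. Donoho. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.*, 57, 2004.

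R. Goldstein, H. Zebker, and C. Werner. Satellite radar interferometry: two-dimensional phase unwrapping. *Radio Science*, 23, 1988.

J. He, L. Li, and J. Xu. Approximation properties of deep ReLU CNNs. *Res. Math. Sci.*, 9, 2022. arXiv:2109.00190.

J. Hilgert, K. H. Hofmann, and J. Lawson. *Lie Groups, Convex Cones, and Semigroups.* Oxford, 1989.

K. Kohn, T. Merkh, G. Montúfar, and M. Trager. Geometry of linear convolutional networks. *SIAM J. Appl. Algebra Geom.*, 6, 2022. arXiv:2108.01538.

X. Li, F. Li, X. Fern, and R. Raich. Filter shaping for convolutional neural networks. *ICLR*, 2017.

B. Logan and L. Shepp. Optimal reconstruction of a function from its projections. *Duke Math. J.*, 42, 1975.

N. Mastorakis. Approximate stable multidimensional polynomial factorization into linear $m$-D polynomial factors. *Kybernetika*, 32, 1996.

J. McClellan. The design of two-dimensional digital filters by transformations. *Proc. 7th Princeton Conf. Information Sciences and Systems*, 1973.

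B. Norell, O. Burdakov, M. Andersson, and H. Knutsson. Approximate spectral factorization for design of efficient sub-filter sequences. Optimization Online, 2011.

A. Oppenheim, R. Schafer, and T. Stockham. Nonlinear filtering of multiplied and convolved signals. *Proc. IEEE*, 56, 1968.

K. Simonyan and A. Zisserman. Very deep convolutional networks for large-scale image recognition. *ICLR*, 2015.

A. F. Timan. *Theory of Approximation of Functions of a Real Variable.* Pergamon, 1963.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

D.-X. Zhou. Universality of deep convolutional neural networks. *Appl. Comput. Harmon. Anal.*, 48, 2020.

# Appendices

## A Standard Tools

The first three facts are classical; see Timan (1963).

1. **Bernstein.** If a trigonometric polynomial $G$ has degree at most $N$ in $\theta_j$, then $\|\partial_jG\|\le N\|G\|$.
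2. **Lebesgue constants.** For such $G$ and $N\ge2$, restricting its $j$-th frequency to an interval multiplies the norm by at most $C\log N$.
3. **Jackson.** If $g$ is smooth on $\mathbb T^p$ and its derivatives of order $p$ are bounded by $M$, then $g$ is within $CM$ of its mean. For $N\ge1$ it is within $CMN^{-p}$ of a trigonometric polynomial of radius $N$.
4. **Warren (1968).** A list of $M\ge T$ real polynomials of degree at most $d\ge1$ in $T$ variables realizes at most $(4edM/T)^T$ sign patterns in $\{+,-\}^M$.

We also use the following observation. Every zero-free $F\in\mathcal A$ on $\mathbb T^2$ has a unique representation
$$F=\pm x^ay^be^g,\qquad g^*=g. \tag{1}$$
Indeed, the monomial removes the two winding numbers, and the sign makes the value at $\theta=0$ positive. Let $g$ be the continuous logarithm that is real at $0$. Then $g^*$ is another such logarithm, so $g^*=g$.

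The same argument works on $\mathbb T^2\setminus\{\pm c\}$, for $c\ne0$, if $F$ has zero winding around the removed points.

## B Proofs of Proposition 1 and Theorem 5

For a polynomial $h$ in one variable, $\|h\|$ is its maximum modulus on the unit disc.

**Lemma 1.** *Let $G$ be a polynomial in $x_1,\dots,x_p$ of total degree at most $N$, where $p,N\ge2$, and let $0<\delta\le\frac12$. There are $J\le C(N\log(N/\delta))^{p-1}$ complex linear forms $\ell_j$ with $\|\ell_j\|\le1$, and univariate polynomials $h_j$ of degree at most $N$, such that*
$$\Big\|G-\sum_jh_j(\ell_j)\Big\|\le\delta\|G\|,\qquad \sum_j\|h_j\|\le CN^{p-1}\|G\|.$$

*Proof.* First let $p=2$. Write
$$G=\sum_{0\le a\le m\le N}G_{ma}x^ay^{m-a},\qquad B_{ma}(t)=\binom ma t^a(1-t)^{m-a}.$$
Then $|G_{ma}|\le\|G\|$ and $\int_0^1B_{ma}=1/(m+1)$. Fix an integer $W\ge1$ and put $\eta=e^{-W^2/(2N)}$.

*Quadrature.* Substitute $t=\cos^2(\phi/2)$. For complex $\phi$ we have $|t|+|1-t|=\cosh(\operatorname{Im}\phi)$, so $|B_{ma}|\le e^{N(\operatorname{Im}\phi)^2/2}$. Shifting the contour by $|k|/N$ bounds the $k$-th Fourier coefficient in $\phi$ by $e^{-k^2/(2N)}$.

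Hence $B_{ma}$ is within $2N\eta$ on $[0,1]$ of a polynomial of degree at most $W$. The $W$-point Gauss rule has nodes $t_i\in[0,1]$ and positive weights $w_i$ of sum 1, and it integrates that polynomial exactly. Therefore
$$\Big|\sum_iw_iB_{ma}(t_i)-\frac1{m+1}\Big|\le4N\eta. \tag{2}$$

*Localization.* Let $\chi(s)=2(1-|s|/2)_+-(1-|s|)_+$. It takes values in $[0,1]$, equals 1 on $[-1,1]$, and vanishes outside $(-2,2)$. Define $G_t$ by multiplying each coefficient $G_{ma}$ by
$$\chi_{ma}(t)=\chi\big((a-tm)/W\big).$$
Both triangle functions in $\chi$ are Fourier transforms of probability measures. So $G_t$ is an integral of translates of $G$ against a measure of total variation at most 3, and $\|G_t\|\le3\|G\|$.

For each $3W$-th root of unity $\omega$, set
$$\ell_{t,\omega}=t\omega x+(1-t)y,\qquad H_{t,\omega}(z)=\frac d{dz}\big[z\,G_t(\bar\omega z,z)\big].$$
Bernstein's inequality gives $\|H_{t,\omega}\|\le3(N+1)\|G\|$. Expanding the powers of $\ell_{t,\omega}$ gives
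$$\frac1{3W}\sum_\omega H_{t,\omega}(\ell_{t,\omega})=\sum_{m,a}(m+1)G_{ma}\Big[\chi_{ma}(t)\sum_{a'\equiv a\ (\mathrm{mod}\ 3W)}B_{ma'}(t)x^{a'}y^{m-a'}\Big].$$

The bracket differs from $B_{ma}(t)x^ay^{m-a}$ only in terms with $|a'-tm|>W$. Indeed, $\chi_{ma}\ne1$ implies $|a-tm|>W$, while $\chi_{ma}\ne0$ implies $|a-tm|<2W$. By Hoeffding's binomial tail bound, the difference has norm at most $2e^{-2W^2/N}\le2\eta$.

Now sum over the Gauss nodes and use (2). The $3W^2$ polynomials $w_iH_{t_i,\omega}/(3W)$ represent $G$ with error at most $CN^4\eta\|G\|$. Their norms sum to at most $3(N+1)\|G\|$. Taking $W=\lceil C\sqrt{N\log(N/\delta)}\rceil$ proves the case $p=2$.

*More variables.* The forms and weights above do not depend on $G$. The map $G\mapsto H_{t,\omega}$ is linear and preserves homogeneous degree. Apply it in $x_1,x_2$, with the other variables fixed on the torus. This leaves $O(N\log(N/\delta))$ polynomials in $z,x_3,\dots,x_p$ of total degree at most $N$, whose norms sum to at most $3(N+1)\|G\|$. Apply the induction hypothesis to each, with tolerance $\delta/(CN)$. By the maximum principle, the error bounds survive the substitution $z=\ell_{t,\omega}$. ∎

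**Lemma 2.** *Let $g\in\mathcal A$ be a trigonometric polynomial of radius $N\ge2$, and let $0<\delta\le\frac12$. Put $\Lambda=\log(N(1+\|g\|)/\delta)$. Some cascade of at most $CN^p(1+\|g\|)\Lambda^p$ cube filters equals $e^{g+r}$, where $\|r\|\le\delta$.*

*Proof.* Let $h$ be univariate of degree at most $N$. On $|z|=e^{1/N}$ we have $|h|\le e\|h\|$. By Cauchy's estimate, the Taylor series of $e^h$ beyond degree $D$ is bounded on the unit disc by $N\exp(e\|h\|-D/N)$. Also $|e^h|\ge e^{-\|h\|}$ there. So for $0<\eta\le\frac12$, some Taylor polynomial $T$ satisfies
$$T=e^{h+r},\quad |r|\le\eta\ \text{ on the disc},\qquad \deg T\le CN\big(\|h\|+\log(N/\eta)\big). \tag{3}$$

For a linear form $\ell$, the fundamental theorem of algebra gives
$$T(\ell)\,T(\ell)^*=|T(0)|^2\prod_k(1-\lambda_k\ell)(1-\lambda_k\ell)^*.$$
Each pair of factors is a real quadratic polynomial. It is therefore a cube filter times $x_1\cdots x_p$, which is itself a cube filter. So this product is a cascade of depth at most $2\deg T+1$.

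Split $g$ into $2^p$ pieces by the signs of its frequencies. Each piece $G$ has real coefficients and norm at most $C\|g\|\log^pN$. After reflecting coordinates, it is a polynomial of total degree at most $pN$.

Apply Lemma 1 to $G/2$, with absolute error at most $\delta/C$. Apply (3) to each $h_j$, with $\eta=\delta/(CJ)$. Since $G=G/2+(G/2)^*$, the cascade $\prod_jT_j(\ell_j)T_j(\ell_j)^*$ equals $e^{G+r}$ with $\|r\|\le2^{-p}\delta$. Its depth is at most
$$CN\Big(\sum_j\|h_j\|+J\Lambda\Big)\le CN^p(1+\|g\|)\Lambda^p.$$
Multiply these cascades over the pieces. ∎

*Proof of Proposition 1.* Let $g_0$ be the mean of $g$, which is real. For $j\ge1$ let $g_j$ be a Jackson polynomial of radius $2^j$. Replacing $g_j$ by $(g_j+g_j^*)/2$, we have $g_j\in\mathcal A$ and $\|g-g_j\|\le CM2^{-pj}$.

Choose $s\ge1$ with $\|g-g_s\|\le\varepsilon/2$ and $2^{ps}\le CM/\varepsilon$. Apply Lemma 2 to each $g_j-g_{j-1}$, with $\delta=\varepsilon/(2s)$, and multiply the results by $e^{g_0}$. The total depth is at most
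$$C\sum_{j=1}^s(2^{pj}+M)\log^p(M/\varepsilon)\le C(M/\varepsilon)\log^{p+1}(M/\varepsilon).\qquad∎$$

*Proof of Theorem 5.* For a correlation kernel take $g=\log(K+\varepsilon)$. Bernstein's inequality and the chain rule bound its derivatives of order $p$ by $C(n/\varepsilon)^p$. Proposition 1 gives a cascade within $C\varepsilon$ of $K$. Rescale $\varepsilon$.

For the second claim, Proposition 1 and the density of smooth functions show that $e^g$ is a limit of cube cascades for every $g\in\mathcal A$. Write $K=|K|e^{i\psi}$ almost everywhere, with $\psi$ bounded, real and odd. This is possible by choosing $\psi$ on half of the torus and reflecting. Take continuous real odd $\psi_j\to\psi$ in $L^2$. Then $(|K|+1/j)e^{i\psi_j}\to K$ in $L^2$, which is the Frobenius norm by Parseval's identity. ∎

## C Proof of Proposition 2

**Lemma 3.** *Let $c\in\mathbb T^2$ with $c\ne-c$. There is a real $3\times3$ filter $q_c$ with winding number $+1$ around $c$ and $-1$ around $-c$, which satisfies*
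$$C^{-1}\rho_-\rho_+\le|q_c(\theta)|\le C\rho_-\rho_+,\qquad |\nabla^j\log q_c(\theta)|\le C\rho_-^{-j}\quad(j=1,2). \tag{4}$$
*Here $\rho_-\le\rho_+$ are the distances from $\theta$ to the two points $\pm c$, and $C$ does not depend on $c$.*

*Proof.* Adding $\pi$ to a coordinate of $\theta$ only changes the signs of some filter weights. So we may assume $c\in[-\pi/2,\pi/2]^2\setminus\{0\}$. Put
$$u=\big(\tan\tfrac{\theta_1}2,\tan\tfrac{\theta_2}2\big),\qquad a=u(c)\in[-1,1]^2,\qquad \psi(u)=(1+u_1^2)(1+u_2^2),$$
and
$$q=\frac{\psi(u)-\psi(a)+i(a_2u_1-a_1u_2)}{\psi(u)}.$$
We have $1/\psi=\frac14(1+\cos\theta_1)(1+\cos\theta_2)$ and $u_1/\psi=\frac14\sin\theta_1(1+\cos\theta_2)$, and similarly for $u_2/\psi$. Hence $q$ is a real $3\times3$ filter with bounded weights.

Its second derivatives are bounded, and $|\nabla q(0)|\le C|c|$. Since $|c|\le\rho_+$ and $\operatorname{dist}(\theta,0)\le2\rho_+$, we get $|\nabla q|\le C\rho_+$. Integrating from the nearer zero gives $|q|\le C\rho_-\rho_+$.

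For the lower bound, note that $\operatorname{Re}q\ge\frac12$ wherever $1/\psi(u)\le\frac18$, because $\psi(a)\le4$. Elsewhere, since $\arctan$ is 1-Lipschitz, it suffices to prove
$$|u-a|\,|u+a|\le C\big(|\psi(u)-\psi(a)|+|a_2u_1-a_1u_2|\big). \tag{5}$$

If $|u|\ge2|a|$, then $\psi(u)-\psi(a)\ge|u|^2-2|a|^2\ge|u|^2/2$, which gives (5).

If $|u|\le2|a|$, write $u=sa+v$ with $v\perp a$. By symmetry assume $s\ge0$. Then
$$|a_2u_1-a_1u_2|=|a||v|,\qquad|\psi(u)-\psi(sa)|\le C|a||v|,$$
$$|\psi(sa)-\psi(a)|=|s^2-1|\big(|a|^2+(s^2+1)a_1^2a_2^2\big)\ge|s-1||a|^2.$$
The left side of (5) is at most $3|a|(|s-1||a|+|v|)$, so (5) follows.

These estimates give the bounds on the derivatives of $\log q$. They also show that $\pm c$ are nondegenerate zeros. Their winding numbers are opposite, since $q^*=q$. Take $q_c$ to be $q(\theta)$ or $q(-\theta)$, whichever has winding $+1$ at $c$. ∎

*Proof of Proposition 2.* Let $m$ be the least multiple of 4 with $m\ge100n/\varepsilon$. Use the square grid on $\mathbb T^2$ of mesh $h=2\pi/m$ with a vertex at $0$. By Bernstein's inequality, $K$ changes by at most $3\varepsilon$ over distance $20h$.

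*Step 1: placing the zeros.* At a vertex $v$, put $K_v=K(v)$ if $|K(v)|\ge\varepsilon$, and $K_v=\varepsilon$ otherwise. For adjacent $v,w$, the modulus of $K_w/K_v$ lies in $[\frac12,2]$. Choose a logarithm $\lambda(v,w)$ of this ratio, with imaginary part in $[-\pi,\pi]$, so that
$$\lambda(w,v)=-\lambda(v,w),\qquad\lambda(-v,-w)=\overline{\lambda(v,w)}.$$
This is possible because negation maps no edge to itself.

The counterclockwise sum of $\lambda$ around the cell with center $c$ is $2\pi i\nu(c)$. Here $\nu(c)$ is an integer, $|\nu(c)|\le2$, and $\nu(-c)=-\nu(c)$. No cell center satisfies $c=-c$, so we may set
$$Q_0=\prod_{\nu(c)>0}q_c^{\nu(c)}.$$

Write $\Delta_{vw}\log$ for the increment of a continuous logarithm along an edge. The function $\lambda-\Delta\log Q_0$ sums to zero around every cell. Its sums along the two coordinate circles are $2\pi ia$ and $2\pi ib$ for integers $a,b$. These are $O(m^2)$, since each factor winds at most once along each circle.

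Let $Q=\pm x^ay^bQ_0$, with the sign chosen so that $K_0/Q(0)>0$, where $K_0$ denotes $K_v$ at $v=0$. This is a cascade of depth $O(m^2)$. Now $\lambda-\Delta\log Q$ sums to zero on every cycle. Summing it from $0$, with a real initial value, defines a function $\gamma$ on the vertices with
$$e^{\gamma(v)}=\frac{K_v}{Q(v)},\qquad\gamma(w)-\gamma(v)=\lambda(v,w)-\Delta_{vw}\log Q,\qquad\gamma(-v)=\overline{\gamma(v)}.$$

*Step 2: local logarithms.* Let $N_v$ be the product, with multiplicity, of those factors $q_c$ that have a zero within distance $10h$ of $v$. It has $O(1)$ factors, and $N_{-v}=N_v$. Put $R_v=Q/N_v$. On the disc $B(v,10h)$ define
$$g_v=\gamma(v)-\log\big(R_v/R_v(v)\big),$$
using the branch of the logarithm that vanishes at $v$. Then $g_{-v}=g_v^*$, and
$$Qe^{g_v}=K_v\,N_v/N_v(v). \tag{6}$$

The zeros of $Q$ lie at cell centers, with at most two at each. Summing (4) over the factors of $R_v$ gives
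$$|\nabla^2g_v|\le C\sum_{k\in\mathbb Z^2,\ 1\le|k|\le m}\frac1{h^2|k|^2}\le Ch^{-2}\log m\qquad\text{on }B(v,5h). \tag{7}$$

Let $v,w$ be adjacent. Up to a constant, $g_v-g_w=\log(N_v/N_w)$. After cancellation this ratio has $O(1)$ factors, whose zeros are at distance at least $9h$ from $v$. Moreover,
$$(g_v-g_w)(w)=-\lambda(v,w)+\Delta_{vw}\log N_v. \tag{8}$$
This is $O(1)$ by (4), because edges stay at distance at least $h/2$ from cell centers. Using (4) again, we obtain
$$|\nabla^j(g_v-g_w)|\le Ch^{-j}\quad(j=0,1,2) \tag{9}$$
on any cell with corners $v,w$. Adding two such estimates gives (9) for diagonally opposite corners too.

*Step 3: gluing.* Choose a smooth nonnegative partition of unity $\chi_v(\theta)=\chi((\theta-v)/h)$, where $\chi$ is fixed, even and supported in $(-1,1)^2$. Set $g=\sum_v\chi_vg_v$. Then $g$ is smooth and lies in $\mathcal A$. On a cell with corner $v$,
$$g=g_v+\sum_w\chi_w(g_w-g_v),$$
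where $w$ runs over the four corners. By (7) and (9), we have $|g-g_v|\le C$ and $|\nabla^2g|\le Cm^2\log m$ there.

*Step 4: the error.* Fix a cell with corner $v$. Suppose first that $|K(v)|\le10\varepsilon$. The two-sided bound in (4) gives $|N_v/N_v(v)|\le C$ on the cell. By (6), both $K$ and $Qe^g$ are then $O(\varepsilon)$ on it.

Suppose instead that $|K(v)|>10\varepsilon$. On $B(v,20h)$ we have $|K/K(v)-1|\le0.3$. In this disc $K_w=K(w)$, and $\lambda$ is the increment of the principal logarithm $\operatorname{Log}(K/K(v))$. Thus $\nu$ vanishes on all cells inside the disc, and $N_w=1$ at the four corners. By (6) and (8),
$$Qe^g=K(v)\exp\Big(\sum_w\chi_w\operatorname{Log}\frac{K(w)}{K(v)}\Big)=K(v)+O(\varepsilon)$$
on the cell. This is $K+O(\varepsilon)$. ∎

## D Proof of Theorem 2

We may assume that $n$ is large. Let $m=\lfloor n/C_0\rfloor$, where $C_0$ is a large constant. Choose a set $\Omega$ with one point from each orbit $\{\theta,-\theta\}$ of the grid $(2\pi/m)\mathbb Z^p$ in $\mathbb T^p$. Then $M=|\Omega|$ lies between $m^p/2$ and $m^p$.

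Given $\sigma\in\{0,1\}^\Omega$, extend it to an even function that is constant on the cube of side $2\pi/m$ around each grid point. Convolve with the product Fejér kernel of radius $n$. The result $K_\sigma$ is a correlation kernel with values in $[0,1]$. The Fejér kernel has mass at most $Cm/n\le\frac18$ outside the central cube, so $|K_\sigma-\sigma|\le\frac18$ on $\Omega$. Consequently, if $\|P-K_\sigma\|\le\frac14$, then $\operatorname{Re}P-\frac12$ is nonzero on $\Omega$ and its signs determine $\sigma$.

Suppose that $T$ weights suffice for every $\sigma$. If $T>M$, we are done. Otherwise, pad each cascade with zeros to exactly $T$ weights. There are at most $2^T$ ways to divide the weights into layers. On $\Omega$ their offsets matter only modulo $m$, which leaves $m^{pT}$ choices.

For each choice, the values of $\operatorname{Re}P-\frac12$ on $\Omega$ are $M$ polynomials of degree at most $T$ in $T$ variables. Warren's bound gives
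$$2^M\le2^Tm^{pT}(4eM)^T.$$
Hence $T\ge n^p/(C\log n)$. ∎

## E Proof of Theorem 3

### E.1 Reduction to three shapes

A change of lattice basis preserves products and norms. Choose $u,v\in S$ with the least positive $|\det(u,v)|$. By convexity and minimality, the triangle $0,u,v$ contains no other lattice point. So $u,v$ form a lattice basis, and we may assume that $S$ contains the cross.

If $S$ has another point $(a,b)$, then $|S|\ge7$. After reflections and an exchange of coordinates, $a\ge b\ge0$. There are two cases.

- If $b=0$, then $S$ contains the long cross $\{0,\pm e_1,\pm2e_1,\pm e_2\}$.
- If $b\ge1$, then $(1,1)=\frac1a(a,b)+(1-\frac ba)e_2$ lies in the convex hull of $0$, $e_2$ and $(a,b)$. So $S$ contains the hexagon $\{0,\pm e_1,\pm e_2,\pm(e_1+e_2)\}$.

### E.2 The hexagon and the long cross are universal

Let $\mathcal M$ be the closure of the cascades of either shape. It is closed under multiplication and contains all monomials. Hence it contains every filter supported in a translate of the shape. By the fundamental theorem of algebra, it also contains every element of $\mathcal A$ that depends only on $x$ or only on $y$. Define
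$$\mathcal E=\{g\in\mathcal A:e^g\in\mathcal M\},\qquad\mathcal P=\{g:tg\in\mathcal E\text{ for all }t\ge0\},\qquad\mathcal V=\mathcal P\cap(-\mathcal P).$$
The set $\mathcal E$ is a closed additive semigroup. The set $\mathcal V$ is a closed subspace containing all powers of $x$ and of $y$. We use the following rule, for $k\ge1$.

> **(T)** If $g_s\in\mathcal E$ for small $s>0$, and $g_s=v_s+s^kg+o(s^k)$ with $v_s\in\mathcal V$, then $g\in\mathcal P$.

It holds because $\lfloor ts^{-k}\rfloor(g_s-v_s)$ lies in $\mathcal E$ and tends to $tg$ as $s\to0$.

*Every exponential lies in $\mathcal M$.* We show by induction on $b\ge0$ that $x^ay^b\in\mathcal V$ for all $a\in\mathbb Z$. The case $b=0$ is known.

Let $b\ge1$. Suppose $f_0(x)+tyf_1(x)$ is supported in a translate of the shape, and $f_0$ has no zero on the unit circle. Put $R=f_1/f_0$. Since $1/f_0\in\mathcal M$, we have $\log(1+tyR)\in\mathcal E$ for small $t$. Its terms of order less than $b$ in $t$ lie in $\mathcal V$ by induction. Rule (T) gives
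$$(-1)^{b-1}y^bR^b\in\mathcal P. \tag{10}$$

For real $\gamma$ and small $s>0$, we may take $R=R_\gamma(sx^{\pm1})$, where
$$R_\gamma(z)=\frac{1+(\gamma-1)z}{1-z}\quad\text{(hexagon)},\qquad R_\gamma(z)=\frac1{1-2\gamma z+z^2}\quad\text{(long cross)}.$$
Write $R_\gamma^b=1+\sum_{k\ge1}c_k(\gamma)z^k$. Each $c_k$ takes both signs. For the hexagon, $c_k(\gamma)=b\gamma+O(\gamma^2)$. For the long cross, $c_k$ is the Gegenbauer polynomial of degree $k$ and parameter $b$, which has $k$ simple real zeros.

Now induct on $k$, starting from $y^b\in\mathcal V$. Rule (T), applied to (10) as $s\to0$, shows that $(-1)^{b-1}c_k(\gamma)x^{\pm k}y^b\in\mathcal P$. Since both signs occur, $x^{\pm k}y^b\in\mathcal V$. This completes both inductions.

Negative $b$ follow from the symmetry of the shape. Therefore $\mathcal V=\mathcal A$.

*The zeros can be supplied.* Let $c$ be a cell center from Appendix C. Since $4\mid m$, neither coordinate of $c$ is a multiple of $\pi/2$. Choose a sign with $\sin(c_2\mp c_1)\ne0$. Then $e^{ic_2}=\tau e^{\pm ic_1}+\beta$ for nonzero real $\tau,\beta$.

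The filter $t_c=y-\tau x^{\pm1}-\beta$ is supported in the cross. Its zeros correspond to the intersections of the unit circle with the circle of center $\beta$ and radius $|\tau|$. These distinct circles cross transversally at $e^{ic_2}$ and $e^{-ic_2}$. So $t_c$ vanishes exactly at $\pm c$, nondegenerately. After reflecting it if necessary, it has the same winding numbers there as $q_c$.

By (1), $q_c=\pm x^ay^bt_ce^g$ away from $\pm c$, with $g^*=g$. Let $\chi$ be an even continuous cutoff with values in $[0,1]$, vanishing near $\pm c$ and equal to 1 outside two small discs. Then $\pm x^ay^bt_ce^{\chi g}\in\mathcal M$. It equals $q_c$ outside the discs. Inside them its modulus is at most $\max(|t_c|,|q_c|)$. Shrinking the discs gives $q_c\in\mathcal M$.

The construction in Appendix C now shows that every kernel lies in $\mathcal M$.

### E.3 The cross is not universal

For zero-free $F\in\mathcal A$, let $\kappa(F)$ be the coefficient of $x^2y^2$ in the function $g$ of (1). It is real, continuous in $F$, and additive over products. The target $|1+\frac12x^2y^2|^2$ is zero-free and has $\kappa=\frac12$. A cascade close to it is zero-free, and so are its factors. It therefore suffices to prove the following lemma.

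**Lemma 4.** *If $q=d+ax+a'x^{-1}+by+b'y^{-1}$ has real weights and no zero on $\mathbb T^2$, then $\kappa(q)\le0$.*

*Proof.* The curves traced by $ax+a'x^{-1}$ and by $-w(y)$, where $w(y)=d+by+b'y^{-1}$, are disjoint ellipses, possibly degenerate. Either one lies strictly inside the other, or their convex hulls are disjoint.

*Nested ellipses.* By symmetry, assume that the first ellipse surrounds the second. Then $|a|\ne|a'|$.

If $|a'|>|a|$, then $q$ has winding number $-1$ in $x$ for every $y$. So $xq=a'+w(y)x+ax^2$ has no zero in $|x|\le1$. The coefficient of $x^2$ in $\log(xq/a')$ is $a/a'-w(y)^2/(2a'^2)$. Hence $\kappa=-b^2/(2a'^2)\le0$.

If $|a|>|a'|$, the same argument shows that $\log(q/(ax))$ contains no positive powers of $x$. Hence $\kappa=0$.

*Disjoint hulls.* Both hulls are symmetric about the real axis, so their real projections are disjoint. After changing the sign of $q$, we have $d>|a+a'|+|b+b'|$ and $\operatorname{Re}q>0$.

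Let $U,U'$ be the first coordinates of independent uniform unit vectors in $\mathbb R^6$. The odd moments of $U$ vanish, and $\mathbb EU^{2j}=(\frac12)_j/(3)_j$, where $(\cdot)_j$ is the rising factorial. Put $\alpha=2\sqrt{aa'}$ and $\beta=2\sqrt{bb'}$. Each is real or purely imaginary.

The coefficient of $x^2$ in $e^{-t(ax+a'/x)}$ is
$$\sum_{j\ge0}\frac{a^2t^2(aa't^2)^j}{j!\,(j+2)!}=\frac{a^2t^2}2\,\mathbb Ee^{t\alpha U}.$$
Insert this and its analogue in $y$ into $\log q=\int_0^\infty(e^{-t}-e^{-tq})\,dt/t$. The integrals converge because $d>|\operatorname{Re}\alpha|+|\operatorname{Re}\beta|$. We obtain
$$\kappa(q)=-\tfrac32a^2b^2\;\mathbb E(d-\alpha U-\beta U')^{-4}. \tag{11}$$

The variable $d-\alpha U-\beta U'$ has the law of $\xi+i\rho U''$. Here $\xi>0$ and $\rho\ge0$ are random, and $U''$ is a copy of $U$ independent of them. This is immediate if at most one of $\alpha,\beta$ is imaginary. If both are, then $|\alpha|U+|\beta|U'$ is the first coordinate of a rotation-invariant vector in $\mathbb R^6$, and we take $\rho$ to be its length.

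For fixed $\xi>0$ and real $\rho$,
$$\mathbb E(\xi+i\rho U'')^{-4}=2\xi\int_0^1t\,(\xi^2+t\rho^2)^{-5/2}\,dt>0.$$
To verify the identity, expand both sides for $|\rho|<\xi$. Each equals
$$\xi^{-4}\sum_{j\ge0}\frac2{j+2}\,\frac{(5/2)_j}{j!}\Big(-\frac{\rho^2}{\xi^2}\Big)^j.$$
Both sides are real analytic in $\rho$, so they agree for all real $\rho$. Thus the expectation in (11) is positive, and $\kappa(q)\le0$. ∎

This proves Theorem 3.

Finally, consider a shape with only two adjacent columns. Setting $y=1$ turns each filter into a monomial times $a+bx$. If this factor is zero-free, the coefficient of $x^2$ in its function $g$ is $-b^2/(2a^2)$ or $0$. The corresponding coefficient for $|1+\frac12x^2|^2$ is $\frac12$, so the shape is not universal. Two adjacent rows are treated in the same way.

## F Proof of Theorem 4

It suffices to treat $p=3$. For larger $p$, use a target that depends on three variables and set the remaining $x_j$ equal to 1. This replaces $S$ by its projection and does not increase the error.

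*A curve that the shape cannot follow.* Write points of $\mathbb T^3$ as $(\theta,t)\in\mathbb T^2\times\mathbb T$. Let $D$ be the closed disc of radius $\frac12$ around $c=(\pi/2,\pi/2)$.

Filters of shape $S$ form a finite-dimensional space, and no nonzero one vanishes on an open set. So we can successively choose finitely many points of $\operatorname{int}D\times\mathbb T$, with distinct last coordinates, such that only the zero filter vanishes at all of them. Take a continuous map $\gamma:\mathbb T\to\operatorname{int}D$ whose graph $\Gamma$ passes through these points. No nonzero filter of shape $S$ vanishes identically on $\Gamma$.

*The target.* Let $\Psi_t$ be the homeomorphism of $D$ that fixes $\partial D$, sends $\gamma(t)$ to $c$, and is affine on each segment from $\gamma(t)$ to $\partial D$. Define $G(\theta,t)=q_c(\Psi_t\theta)$ on $D\times\mathbb T$. Extend it to $(-D)\times\mathbb T$ by the rule $G^*=G$, and put $G=q_c(\theta)$ elsewhere.

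Then $G\in\mathcal A$. Its zero set in $D\times\mathbb T$ is $\Gamma$, and it winds once along each circle $\partial D\times\{t\}$. Set
$$F_\eta=G/\max(|G|,\eta).$$
We claim that for some $\eta>0$, every admissible cascade $P$ satisfies $\|F_\eta-P\|\ge1$.

*Proof of the claim.* Suppose instead that for each small $\eta$ some admissible cascade $P$ has $\|F_\eta-P\|<1$. On the set $\{|G|\ge\eta\}$ we have $|F_\eta|=1$, so $P$ has no zero there. For small $\eta$ this set contains $\partial D\times\mathbb T$. On that boundary, the segment from $F_\eta$ to $P$ avoids zero. Hence $P$ winds once along $\partial D\times\{0\}$.

Some single factor $f_\eta$ of $P$ therefore has nonzero winding along this circle. It has no zero on $\partial D\times\mathbb T$, so its winding is the same for every $t$. Consequently, $f_\eta$ has a zero in every slice $D\times\{t\}$, and this zero lies in $\{|G|<\eta\}$.

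Multiply $f_\eta$ by a monomial and a scalar so that it has shape $S$ and norm 1. Along a sequence $\eta\to0$, these filters converge uniformly to a nonzero filter $f$ of shape $S$. For each $t$, the chosen zeros converge to $(\gamma(t),t)$. Hence $f$ vanishes on $\Gamma$, a contradiction. This proves the claim.

Fix such an $\eta$, and let $K$ be a Fejér mean of $F_\eta$ with $\|K-F_\eta\|\le\delta$. Then $K$ is a real kernel with $\|K\|\le1$, and $\|K-P\|\ge1-\delta$ for every admissible cascade $P$. ∎
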